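# A Short Proof of the Implicit Regularization of Bregman Proximal Point Algorithm on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ju, Fang and Zhao (2021) proved that on linearly separable data, the Bregman proximal point algorithm (BPPA) asymptotically attains a $\sqrt{\mu/L}$ fraction of the maximal margin in any norm. Here $L/\mu$ is the condition number of the distance-generating function in that norm. We derive their theorem, including its loss bound and iteration complexity, from one inequality: a proximal step does at least as well as a step in the maximum margin direction. The proof uses no duality, no optimality condition and no convexity of the loss. A separate short argument improves the fraction to $2/(1+\sqrt{L/\mu})$, which is optimal for every condition number.

## 1 Introduction

When many classifiers fit the training data, the optimization method decides which one is learned. On separable data with the exponential loss, gradient descent maximizes the Euclidean margin (Soudry et al., 2018). Boosting with small steps and steepest descent behave similarly in other norms (Telgarsky, 2013; Gunasekar et al., 2018).

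BPPA (Eckstein, 1993) repeatedly minimizes the loss plus a Bregman divergence from the current iterate. The main theorem of Li et al. (2021) bounds its margin in an arbitrary norm, which the algorithm need not know. Their proof obtains the loss bound from the three-point inequality. For the margin, it passes to the conjugate of the distance-generating function and invokes the duality between smoothness and strong convexity. The result is a weighted average of ratios of consecutive losses. This average is controlled by estimating the ratios, the step lengths and the growth of the iterates, and then splitting the trajectory in two.

Later work has concentrated on mirror descent. Sun et al. (2022, 2023) and Yang et al. (2026) treat homogeneous potentials, Wang et al. (2023) obtain fast rates through a bilinear game, and Pesme et al. (2024) identify the limit direction of mirror flow. These results concern other algorithms under other hypotheses, and we know of no later proof of the BPPA theorem. This leads to our first question.

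> **Q1:** Can the margin of BPPA be read directly from the minimization that defines it?

Li et al. also give examples whose margin is at most twice their lower bound, which leaves a second question.

> **Q2:** What is the exact worst-case margin for a given condition number?

We answer both.

First, we compare the new iterate with the point reached by moving a distance $s$ from the old iterate in the maximum margin direction. One choice of $s$ gives the loss bound and another gives the margin bound. The whole proof is Appendix A.1, and it relies on no outside result.

Second, we determine the optimal constant. This is an addition, and the proof of the main theorem does not use it.

Third, the same comparison handles varying stepsizes. For the schedule of Li et al., it lowers the iteration complexity from $O(\epsilon^{-8})$ to $O(\epsilon^{-2})$.

Several ingredients are borrowed. Bounding the margin by comparing the logarithm of the loss with the length of the trajectory is the scheme of Telgarsky (2013) and Gunasekar et al. (2018), which Li et al. also follow. Testing a regularized minimizer against a multiple of the maximum margin classifier is familiar from regularization paths (Rosset et al., 2004; Wei et al., 2019). Analyzing proximal steps through competitors is standard for minimizing movements (Ambrosio et al., 2005), and is related to viewing a proximal step as minimization over a ball (Gruntkowska et al., 2025). Our observation is that centering the maximum margin comparison at the current iterate yields the entire theorem.

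Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$. Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$, $\|\cdot\|_*$ is its dual, and $\|\cdot\|_2$ is the Euclidean norm.

## 2 Problem Setup

Let $\{(x_i,y_i)\}_{i\in[n]}\subset\mathbb R^d\times\{\pm1\}$ be a dataset, and put $z_i=y_ix_i$. We assume separability: some vector has a positive inner product with every $z_i$.

**Definition 1 (Margin).** The margin of $\theta\neq0$ and the maximal margin are
$$m(\theta)=\min_{i\in[n]}\frac{\langle\theta,z_i\rangle}{\|\theta\|},\qquad \gamma=\max_{\|\theta\|=1}m(\theta)>0.$$
We fix a maximizer $u$, so that $\|u\|=1$ and $\langle u,z_i\rangle\ge\gamma$ for all $i$. The radius of the data, $D_*=\max_i\|x_i\|_*$, satisfies $D_*\ge\gamma$.

**Definition 2 (Bregman Divergence).** A convex differentiable distance-generating function $w:\mathbb R^d\to\mathbb R$ has divergence
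$$D_w(\theta,\theta')=w(\theta)-w(\theta')-\langle\nabla w(\theta'),\theta-\theta'\rangle.$$

The empirical loss is $\mathcal L(\theta)=\frac1n\sum_{i=1}^n e^{-\langle\theta,z_i\rangle}$. BPPA with stepsizes $\eta_t>0$ is the iteration
$$\theta_0=0,\qquad \theta_{t+1}\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \mathcal L(\theta)+\frac1{2\eta_t}D_w(\theta,\theta_t).\tag{1}$$
In particular, $\mathcal L(\theta_0)=1$. Our hypothesis on $w$ is that of Li et al.

**Condition 1.** There are constants $0<\mu\le L$ such that for all $\theta,\theta'$,
$$\frac\mu2\|\theta-\theta'\|^2\le D_w(\theta,\theta')\le\frac L2\|\theta-\theta'\|^2.$$

Under this condition the objective in (1) is continuous and coercive, so a minimizer exists.

## 3 Algorithmic Regularization of BPPA

We begin with the main theorem of Li et al. (2021), stated with an explicit iteration count.

**Theorem 1 (Constant Stepsize BPPA).** *Assume Condition 1, and let $\eta_t=\eta>0$.*

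*(1) For every $t\ge1$,*
$$\mathcal L(\theta_t)\le\frac1{\gamma\eta t}+\frac{L\log^2(\gamma\eta t)}{4\gamma^2\eta t}.$$

*(2) For every $\epsilon\in(0,1]$ and every $t\ge t_0:=\dfrac{L\,n^{2/\epsilon}}{\gamma^2\eta}$, we have $\theta_t\ne0$ and*
$$m(\theta_t)\ge(1-\epsilon)\sqrt{\frac\mu L}\,\gamma.\tag{2}$$
*Consequently, $\liminf_{t\to\infty}m(\theta_t)\ge\sqrt{\mu/L}\,\gamma$.*

The case $\epsilon>1$ follows from the case $\epsilon=1$. Two remarks relate this statement to the original one.

First, Li et al. state the iteration count as
$$\tilde O\left(\max\left\{\frac{D_*^2}{\epsilon^2\gamma^2},\ \frac1{\gamma^2\eta}\exp\left(\frac{D_*^2}{\gamma^2\epsilon^2}\sqrt{\frac L\mu}\right)\right\}\right),\tag{3}$$
which suppresses factors depending on $n$ and $L$. Our count implies theirs. Indeed, $2\epsilon^{-1}\log n\le\log^2n+\epsilon^{-2}$, $D_*\ge\gamma$ and $L\ge\mu$ give
$$t_0\le Le^{\log^2n}\cdot\frac1{\gamma^2\eta}\exp\left(\frac{D_*^2}{\gamma^2\epsilon^2}\sqrt{\frac L\mu}\right).$$
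Our exponent grows like $1/\epsilon$ rather than $1/\epsilon^2$, so the prefactor $Le^{\log^2n}$ can be dropped for all sufficiently small $\epsilon$.

Second, Li et al. write the asymptotic bound with $\lim$, although their argument also bounds the lower limit.

Neither point is a loss of strength, since the original statement has to be read in this way.

**Proposition 1.** *(1) Under the hypotheses of Theorem 1, $m(\theta_t)$ need not converge.*

*(2) Let $k$ and $L$ be positive integers and let $\epsilon=1/(2k)$. For all $n$ sufficiently large in terms of $k$, there is a problem with $D_*=1$, $\gamma=1/\sqrt2$, $\mu=L$ and $\eta=1/2$ for which inequality (2) fails at $t=Ln^{1/(2\epsilon)}$.*

Thus (3) must hide a factor that is at least linear in $L$ and superpolynomial in $n$. The form $Ln^{\Theta(1/\epsilon)}$ of our count cannot be improved.

When $w$ is matched to the norm, we recover the directional convergence shown by Li et al.

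**Corollary 1.** *Let $A$ be positive definite and $w(\theta)=\|\theta\|^2=\langle\theta,A\theta\rangle$. Then constant stepsize BPPA satisfies $\theta_t/\|\theta_t\|\to u$.*

The next theorem answers Q2.

**Theorem 2 (Exact Dependence on Condition Number).** *Let $\kappa=L/\mu$.*

*(1) Theorem 1 remains true with $\sqrt{\mu/L}$ replaced by $2/(1+\sqrt\kappa)$.*

*(2) For every $\kappa\ge1$, there is a problem in $\mathbb R^2$ satisfying Condition 1 with $L/\mu=\kappa$ such that $m(\theta_t)\le2\gamma/(1+\sqrt\kappa)$ for all stepsizes and all $t\ge1$.*

Finally, the exponential dependence on $1/\epsilon$ disappears when the stepsize is divided by the loss.

**Theorem 3 (Varying Stepsize BPPA).** *Assume Condition 1, and let $\eta_t=\alpha_t/\mathcal L(\theta_t)$ with $\alpha_t>0$. Then for $t\geq 1$,*
$$\mathcal L(\theta_t)\le e^{-A_t},\qquad A_t=\sum_{j=0}^{t-1}\frac{\alpha_j\gamma^2}{L+2\alpha_j\gamma^2}.$$
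*For $\epsilon\in(0,1]$, inequality (2) holds whenever $A_t\ge\epsilon^{-1}\log n$. For the schedule $\alpha_j=(j+1)^{-1/2}$ of Li et al., it suffices that*
$$t\ge\left(\frac{L\log n}{\gamma^2\epsilon}+\frac{2\gamma^2}L\right)^2.$$

With constant $\alpha_j=\alpha$, the requirement becomes $t\ge\big(2+L/(\alpha\gamma^2)\big)\epsilon^{-1}\log n$.

## 4 Conclusion and Future Direction

The loss and margin guarantees of BPPA both follow from comparing each step with a move along $u$. The proof of Theorem 1 uses the divergence only through the two bounds in Condition 1. It therefore applies to any penalty obeying those bounds for which the minimizers exist. For example, the penalty $\|\theta-\theta'\|^2$, which in general is not a Bregman divergence, asymptotically attains the maximal margin for any norm.

We have not revisited the mirror descent results of Li et al. It would be interesting to know whether a similar comparison works for divergences between the outputs of nonlinear models.

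## Appendix A. Proofs in Section 3

### A.1 Proof of Theorem 1

Let $s\ge0$. Since $\langle u,z_i\rangle\ge\gamma$ for all $i$, we have $\mathcal L(\theta_j+su)\le e^{-\gamma s}\mathcal L(\theta_j)$. The objective in (1) is no larger at its minimizer $\theta_{j+1}$ than at $\theta_j+su$. Hence Condition 1 gives
$$\boxed{\ \mathcal L(\theta_{j+1})+\frac{\mu}{4\eta_j}\|\theta_{j+1}-\theta_j\|^2\ \le\ e^{-\gamma s}\mathcal L(\theta_j)+\frac{L}{4\eta_j}s^2.\ }\tag{4}$$

**⋄ Proof of Theorem 1-(1).** Fix $t\ge1$ and $r\ge0$. Apply (4) with $s=r/(\gamma t)$ for $j=0,\dots,t-1$, dropping the second term on the left. Each step multiplies the bound on the loss by $e^{-r/t}\le1$ and adds $Ls^2/(4\eta)$. Therefore
$$\mathcal L(\theta_t)\le e^{-r}+\frac{Lr^2}{4\gamma^2\eta t}.\tag{5}$$
Take $r=\log(\gamma\eta t)$ if $\gamma\eta t\ge1$, and $r=0$ otherwise. ∎

**⋄ Proof of Theorem 1-(2).** Apply (4) with $s=\sqrt{\mu/L}\,\|\theta_{j+1}-\theta_j\|$. The quadratic terms cancel, leaving
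$$\log\frac{\mathcal L(\theta_j)}{\mathcal L(\theta_{j+1})}\ge\sqrt{\frac\mu L}\,\gamma\,\|\theta_{j+1}-\theta_j\|.\tag{6}$$
Summing over $j<t$ and using the triangle inequality,
$$\log\frac1{\mathcal L(\theta_t)}\ge\sqrt{\frac\mu L}\,\gamma\,\|\theta_t\|.\tag{7}$$

Put $N=n^{1/\epsilon}$ and let $t\ge t_0=LN^2/(\gamma^2\eta)$. Take $r=\log(2N)$ in (5). Since $r^2<e^r=2N$,
$$\mathcal L(\theta_t)\le\frac1{2N}+\frac{r^2}{4N^2}<\frac1N.$$
Thus $\theta_t\neq0$ and $\log n\le\epsilon\log(1/\mathcal L(\theta_t))$. For every $i$ we have $e^{-\langle\theta_t,z_i\rangle}\le n\mathcal L(\theta_t)$, so (7) gives
$$\langle\theta_t,z_i\rangle\ge\log\frac1{\mathcal L(\theta_t)}-\log n\ge(1-\epsilon)\log\frac1{\mathcal L(\theta_t)}\ge(1-\epsilon)\sqrt{\frac\mu L}\,\gamma\,\|\theta_t\|.\tag{8}$$
This is (2). Letting $\epsilon\downarrow0$ gives the bound on the lower limit. ∎

### A.2 Proofs of the remaining results

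The proofs of Proposition 1 and Theorem 2 use the optimality condition of (1):
$$\nabla w(\theta_{j+1})-\nabla w(\theta_j)=\frac{2\eta_j}n\sum_{i=1}^ne^{-\langle\theta_{j+1},z_i\rangle}z_i.\tag{9}$$

**⋄ Proof of Proposition 1-(1).** Take the Euclidean plane and the single point $z_1=(1,1)$. Let $w(a,b)=a^2/2+h(b)$, where $h'(b)=b(2+\sin\log|b|)$ and $h'(0)=0$. The function $h'$ is continuous, and its derivative away from $0$ lies in $[2-\sqrt2,\,2+\sqrt2]$. So Condition 1 holds.

Write $\theta_t=(a_t,b_t)$. By (9), $a_t=h'(b_t)>0$ for $t\ge1$. The loss tends to zero, so $b_t\to\infty$. The step lengths are bounded, by (4) with $s=0$. Hence $\log b_t$ tends to infinity with increments tending to zero, and $a_t/b_t=2+\sin\log b_t$ accumulates at both $1$ and $3$. The margin therefore accumulates at both $\sqrt2$ and $4/\sqrt{10}$. ∎

**⋄ Proof of Proposition 1-(2).** In the Euclidean plane, take $w=\frac L2\|\cdot\|_2^2$ and $\eta=1/2$. Let $z_1=\dots=z_{n-1}=(1,0)$ and $z_n=(0,1)$, with $n\ge2$. Then $D_*=1$ and $\gamma=1/\sqrt2$. For $\theta_j=(a_j,b_j)$, equation (9) reads
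$$(a_{j+1}-a_j)e^{a_{j+1}}=\frac{n-1}{Ln},\qquad(b_{j+1}-b_j)e^{b_{j+1}}=\frac1{Ln}.$$
Both sequences increase, and $e^{b_{j+1}}-e^{b_j}\le(b_{j+1}-b_j)e^{b_{j+1}}$. Summing over $j<t=Ln^k$ gives
$$a_te^{a_t}\ge n^k/2,\qquad e^{b_t}\le1+n^{k-1}.$$
As $n\to\infty$, it follows that $a_t\ge(k-o(1))\log n$ and $b_t\le(k-1+o(1))\log n$, uniformly in $L$. Hence
$$\frac{m(\theta_t)}\gamma\le\frac{\sqrt2\,b_t}{\sqrt{a_t^2+b_t^2}}\le\frac{2b_t}{a_t+b_t}\le1-\frac1{2k-1}+o(1).$$
For large $n$, this is less than $1-\epsilon$. ∎

**⋄ Proof of Corollary 1.** Here $\mu=L=2$, so Theorem 1 gives $m(\theta_t)\to\gamma$. Every limit point of $\theta_t/\|\theta_t\|$ thus maximizes $m$ on the compact unit sphere. The maximizer is unique, because the midpoint of two distinct maximizers would have norm less than $1$ and hence margin greater than $\gamma$. ∎

**⋄ Proof of Theorem 2-(1).** We adapt the usual proof that the gradient of a smooth convex function is co-coercive. Write $a=\theta_j$ and $b=\theta_{j+1}$, and put $s=\|b-a\|/(1+\sqrt\kappa)$. Expanding the divergences and then applying Condition 1,
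$$\begin{aligned}
&\langle\nabla w(b)-\nabla w(a),\,b-a-2su\rangle\\
&\quad=D_w(b-su,a)+D_w(a+su,b)-D_w(a+su,a)-D_w(b-su,b)\\
&\quad\ge\mu(\|b-a\|-s)^2-Ls^2=0.
\end{aligned}$$
The weights $p_i=e^{-\langle b,z_i\rangle}/(n\mathcal L(b))$ sum to one. By (9), $\nabla w(b)-\nabla w(a)$ is a positive multiple of $g=\sum_ip_iz_i$, so $\langle g,b-a\rangle\ge2s\langle g,u\rangle\ge2s\gamma$. Jensen's inequality now yields
$$\log\frac{\mathcal L(a)}{\mathcal L(b)}=\log\sum_ip_ie^{\langle b-a,z_i\rangle}\ge\langle g,b-a\rangle\ge\frac{2\gamma}{1+\sqrt\kappa}\|b-a\|.$$
Use this in place of (6) in Appendix A.1. ∎

**⋄ Proof of Theorem 2-(2).** On $\mathbb R^2$, take
$$\|(a,b)\|=\max\big\{\sqrt{a^2+b^2},\ \sqrt\kappa\,|a|\big\},\qquad w=\tfrac12\|\cdot\|_2^2.$$
Since $\|\cdot\|_2\le\|\cdot\|\le\sqrt\kappa\,\|\cdot\|_2$, Condition 1 holds with $\mu=1/\kappa$ and $L=1$. Let $c=1/\sqrt\kappa$ and $v=(c,\sqrt{1-c^2})$, so that $\|v\|=1$. Take the single data point $z=v+(1,0)$. Then
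$$\gamma\ge\langle v,z\rangle=1+c,\qquad\|z\|_2^2=2(1+c),\qquad\|z\|\ge\sqrt\kappa\,(1+c)=1+\sqrt\kappa.$$
By (9), every $\theta_t$ with $t\ge1$ is a positive multiple of $z$. Its margin is $\|z\|_2^2/\|z\|\le2\gamma/(1+\sqrt\kappa)$. ∎

**⋄ Proof of Theorem 3.** Let $q_j=\alpha_j\gamma^2/(L+2\alpha_j\gamma^2)$. Apply (4) with $s=r/\gamma$, divide by $\mathcal L(\theta_j)$, and use $e^{-r}\le1-r+r^2/2$ for $r\ge0$:
$$\frac{\mathcal L(\theta_{j+1})}{\mathcal L(\theta_j)}\le e^{-r}+\frac{Lr^2}{4\alpha_j\gamma^2}\le1-r+\frac{r^2}{4q_j}.$$
At $r=2q_j$ the right side equals $1-q_j\le e^{-q_j}$. Hence $\mathcal L(\theta_t)\le e^{-A_t}<1$, and $\theta_t\ne0$. The derivation of (7) is valid for all stepsizes, so (8) holds once $A_t\ge\epsilon^{-1}\log n$.

For $\alpha_j=(j+1)^{-1/2}$, the $q_j$ decrease, and so
$$A_t\ge tq_{t-1}=\frac{\gamma^2t}{L\sqrt t+2\gamma^2}\ge\frac{\gamma^2}L\left(\sqrt t-\frac{2\gamma^2}L\right).$$
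This gives the stated iteration count. ∎
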